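\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\RR{\mathbb R}
\def\G{\mathcal G}
\def\cS{\mathcal S}
\def\U{\mathcal U}
\def\E{\mathcal E}
\def\cP{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Deep ReLU Networks Classify Every Gaussian Mixture\\ at Rate $1/n$ Without a Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary classification on $\RR^d$ when each class is a finite Gaussian mixture with unknown weights, means and covariances. Zhou and Huo showed that a deep ReLU network attains excess risk $\mathcal O(n^{-(q+1)/(q+2)}(\log n)^4)$ under a noise condition with exponent $q$. Their condition forces $q\le1$, so this bound is never better than $n^{-2/3}$. We construct a ReLU network classifier, depending only on $n$ and $d$, whose expected excess risk is $\mathcal O(1/n)$ for \emph{every} Gaussian mixture. No noise condition is needed, there is no logarithmic factor, and the decision boundary may be arbitrarily degenerate. No learning rule attains $o(1/n)$ for all mixtures. Under the noise condition of Zhou and Huo, the same classifier attains $n^{-1/(2-q)}$ up to logarithms, uniformly over bounded sets of parameters, and we prove that $1/(2-q)$ is the minimax exponent for $0<q<1$. The main tool is a finite stratification of the regression functions such that, locally within each stratum, the excess risk is at most quadratic in the estimation error.
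\end{abstract}

\section{Introduction}\label{sec:intro}
This paper determines how fast the Bayes classifier of a Gaussian Mixture Model (GMM) can be learned, and shows that deep ReLU networks learn it at that speed. Let $\rho$ be the distribution of a pair $(X,Y)\in\RR^d\times\{-1,1\}$ such that, given either label, $X$ follows a finite mixture of Gaussian distributions. A function $f:\RR^d\to\RR$ predicts the label $\sgn f(X)$, where $\sgn0=1$, and has misclassification error $R(f)=\mathrm P(\sgn f(X)\ne Y)$. This error is smallest for the Bayes classifier $f_c=\sgn f_\rho$, where $f_\rho(x)=\mathrm E[Y|X=x]$ is the regression function. Given an i.i.d.\ sample $z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, we look for a network with small excess risk
\[
\E(f):=R(f)-R(f_c).
\]

The benchmark is the main theorem of Zhou and Huo \citep[Theorem 3]{ZH}. Let $D$ be the difference of the two class densities, weighted by the class probabilities. They assume $\mathrm P(|D(X)|\le t)\le c_0t^q$ for all $t>0$. They then show that a minimizer of the empirical hinge risk over a specially designed ReLU network satisfies, with probability $1-\delta$,
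\begin{equation}\label{eq:ZH}
\E(f)\le C\log(2/\delta)(\log n)^4\,n^{-\frac{q+1}{q+2}}.
\end{equation}
Their network is tuned using $q$, the number of components, and bounds on the means and covariances.

Two features of a GMM stand in the way of faster rates. First, $D$ can vanish to high order on the decision boundary, so a small error in $f_\rho$ can move the boundary a long way. Second, the density of $X$ is not bounded below, so $f_\rho$ is hard to estimate in the tails. We show that for a fixed GMM neither feature affects the rate, which is always $1/n$. In the worst case over GMMs they do affect it, and we find the exact exponent.

\subsection{Related Work}
For two Gaussians with a common covariance, an excess risk of order $1/n$ is classical \citep{Efron}, and sharp high-dimensional rates are known \citep{CZ}. In more general parametric models, the rate $1/n$ comes from a quadratic expansion of the risk; see \citep{SM} for a recent version. The coefficients of that expansion are boundary integrals with $\|\nabla D\|$ in the denominator, so it does not cover degenerate boundaries.

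Nonparametric results on bounded domains use Tsybakov's condition $\mathrm P(0<|f_\rho(X)|\le t)=\mathcal O(t^\alpha)$. Audibert and Tsybakov \citep{AT} showed that pointwise control of the error in $f_\rho$ gives faster rates than $L^2$ control. When the density of $X$ is bounded below, their exponent tends to $(\alpha+1)/2$ as the smoothness $\beta$ grows. Our uniform bound builds on their idea. For ReLU networks trained with the hinge loss, Kim, Ohn and Kim \citep{KOK} and, under compositional assumptions, Zhang, Shi and Zhou \citep{ZSZ} obtain exponents below $(\alpha+1)/(\alpha+2)$. We know of no earlier improvement of the exponent in \eqref{eq:ZH} for general GMMs. Table \ref{table:1} collects these rates.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Model & Noise condition & Rate\\ \hline\hline
\citep{AT} & $\beta$-H\"older $f_\rho$, density bounded below & on $f_\rho$ & $n^{-\frac{\beta(\alpha+1)}{2\beta+d}}$\\ \hline
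\citep{KOK,ZSZ} & $\beta$-H\"older $f_\rho$ on a cube & on $f_\rho$ & $n^{-\frac{\beta(\alpha+1)}{\beta(\alpha+2)+d}}$\\ \hline
\citep{ZH} & GMM & on $D$ & $n^{-\frac{q+1}{q+2}}$\\ \hline\hline
\textbf{Theorem \ref{thm:pointwise}} & each fixed GMM & \textbf{none} & $n^{-1}$\\ \hline
\textbf{Theorem \ref{thm:uniform}} & GMM, uniformly over bounded parameters & on $D$ & $n^{-\frac1{2-q}}$\\ \hline
\end{tabular}
\caption{Upper bounds on the excess risk, up to logarithms. Theorem \ref{thm:pointwise} has no logarithmic factor. Theorem \ref{thm:lower} gives lower bounds for the last two rows.}
\label{table:1}
\end{table}

Several of our tools come from elsewhere. Giving priority to lower-dimensional submodels is the idea behind Hodges' estimator \citep{LeCam} and Schwarz's criterion \citep{Schwarz}. Generic Lipschitz behaviour of maps definable in an o-minimal structure appears in the work of Ioffe \citep{Ioffe} and of Daniilidis and Pang \citep{DP}. Lemma \ref{lem:lip} is a version of that principle, and Lemma \ref{lem:tube} is a standard volume bound of the kind found in \citep{YC}. Kinn and Petersen \citep{KP} use o-minimality for a different purpose, namely to approximate and learn noiseless decision regions with ReLU networks. Jung and Gao \citep{JG} compare norms of Gaussian location mixtures through Nikolskii-type polynomial inequalities, and Lemma \ref{lem:nik} is a local argument of this kind. Our network is built from the multiplication gate of \citep{Yarotsky,ZH}.

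\subsection{Our Contributions}
\begin{enumerate}
\item We split the GMM regression functions of a given size into finitely many strata. Locally within each stratum, the excess risk is at most quadratic in the estimation error (Theorem \ref{thm:strata}). This remains true when the estimate is replaced by its ReLU approximation (Theorem \ref{thm:approx}).
\item We remove the noise condition from \eqref{eq:ZH} and improve the rate to $1/n$, with a constant depending on the distribution (Theorem \ref{thm:pointwise}). The classifier uses no information about the mixture.
\item Under the noise condition of \citep{ZH}, we improve the uniform exponent from $\frac{q+1}{q+2}$ to $\frac1{2-q}$ (Theorem \ref{thm:uniform}). This holds for the same classifier, and also for an unpenalized empirical risk minimizer.
\item We prove that the rate in the second item and the exponent in the third are optimal (Theorem \ref{thm:lower}).
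\end{enumerate}
Section \ref{sec:form} fixes the setting and Section \ref{sec:mainI} states the deterministic results. Section \ref{sec:method} builds the network and the hypothesis spaces, and Section \ref{sec:mainII} states the rates. The main proofs are in Sections \ref{sec:proofstrata} and \ref{sec:proofrates}, and Section \ref{sec:concl} concludes. The appendices contain the approximation estimates, a concentration lemma and the lower bounds.

\section{Problem Formulations}\label{sec:form}
This section introduces the distributions, the noise condition and the networks. We write $\|x\|$ for the Euclidean norm, $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and $|A|$ for the Lebesgue measure of a set $A$. We put $Q=[-1,1]^d$, $\|f\|_Q=\sup_Q|f|$ and $\|f\|_\rho^2=\mathrm E f(X)^2$. Positive constants $c,C$ may change from line to line, and $c_d,C_d$ depend only on $d$.

\subsection{Gaussian Mixtures and the Bayes Classifier}
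A GMM with $K$ components is specified by probabilities $\pi_1,\dots,\pi_K$ summing to one, labels $s_j\in\{-1,1\}$, means $\mu_j\in\RR^d$ and positive definite matrices $\Sigma_j$. With probability $\pi_j$, we have $Y=s_j$ and $X$ has the Gaussian density $\mathcal N(x,\mu_j,\Sigma_j)$. Put
\[
D^\pm(x)=\sum_{j:\,s_j=\pm1}\pi_j\mathcal N(x,\mu_j,\Sigma_j),\qquad D=D^+-D^-,\qquad p=D^++D^-.
\]
Then $p$ is the density of $X$, $f_\rho=D/p$, and
\begin{equation}\label{eq:excess}
\E(f)=\int_{\{\sgn f\ne f_c\}}|D(x)|\,dx .
\end{equation}
For $B\ge1$, let $\cP(K,B)$ be the set of GMMs with at most $K$ components, with $\|\mu_j\|\le B$, and with all eigenvalues of all $\Sigma_j$ in $[1/B,B]$. Every GMM belongs to some $\cP(K,B)$. Components may coincide and weights may be arbitrarily small. For $\rho\in\cP(K,B)$ and $t>0$,
\begin{equation}\label{eq:tail}
\mathrm P(\|X\|_\infty>B+t)\le2d\,e^{-t^2/(2B)}.
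\end{equation}

\subsection{The Noise Condition}
The following is Assumption 1 of \citep{ZH}. We use it only for the uniform rates.
\begin{assumption}\label{ass}
For some $c_0>0$ and $q\ge0$, we have $\mathrm P(|D(X)|\le t)\le c_0t^q$ for all $t>0$.
\end{assumption}
Let $\cP(K,B,q,c_0)$ be the set of members of $\cP(K,B)$ that satisfy it.
\begin{remark}\label{rem:q}
Assumption \ref{ass} forces $q\le1$. Indeed, $q>1$ would give $\mathrm E[1/|D(X)|]<\infty$, whereas $\mathrm E[1/|D(X)|]\ge\mathrm E[1/p(X)]=\int_{\RR^d}dx=\infty$. So the exponent in \eqref{eq:ZH} is at most $2/3$.
\end{remark}

\subsection{ReLU Networks}
Let $\sigma(u)=\max\{u,0\}$. A ReLU network is a composition of affine maps, with $\sigma$ applied coordinatewise between consecutive maps. Its depth is the number of hidden layers, and its width is the size of the largest one. One hidden layer computes exactly each of the identity, $\max\{u,v\}=u+\sigma(v-u)$, and the projection onto $[-1,1]$, which is $\operatorname{clip}(u)=\sigma(u+1)-\sigma(u-1)-1$.

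\section{Main Results I: Approximation and Stratification of GMM Regression Functions}\label{sec:mainI}
For $k\ge1$, let $\Theta_k$ be the set of $\theta=(A_j,b_j,w_j,s_j)_{j=1}^k$ with $A_j\in[-k,k]^{d\times d}$, $b_j\in[-k,k]^d$, $s_j\in[-1,1]$, $w_j\ge0$ and $\sum_jw_j=1$. It is a compact subset of $\RR^{N_k}$, where $N_k=k(d^2+d+2)$. Define
\begin{equation}\label{eq:g}
g_\theta(x)=\frac{\sum_{j=1}^ks_jw_je^{-\|A_jx+b_j\|^2}}{\sum_{j=1}^kw_je^{-\|A_jx+b_j\|^2}},\qquad \G_k=\{g_\theta:\theta\in\Theta_k\}.
\end{equation}
The classes $\G_k$ increase with $k$. Their members take values in $[-1,1]$ and are real analytic, so they are determined by their values on $Q$. Thus $\G_k$ is a compact metric space under $\|\cdot\|_Q$, and we always use this topology.

If $\rho\in\cP(K,B)$, then
\begin{equation}\label{eq:k0}
f_\rho\in\G_{k_0},\qquad k_0=\max\{K,\lceil B^{3/2}\rceil\}.
\end{equation}
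To see this, take $A_j=(2\Sigma_j)^{-1/2}$, $b_j=-A_j\mu_j$ and $w_j\propto\pi_j(\det\Sigma_j)^{-1/2}$. For these parameters, the denominator in \eqref{eq:g} is a constant multiple of $p$.

Our first result implements $\G_k$ by a small network. It is proved in Appendix \ref{app:approx}.

\begin{theorem}\label{thm:approx}
Let $n\ge3$ and $1\le k\le n$. The ReLU networks $F_\theta:\RR^d\to[-1,1]$, $\theta\in\Theta_k$, of Subsection \ref{sec:net} have depth at most $C_d(\log n)^2$ and width $\mathcal O(dk)$. They depend continuously on $\theta$, and
\[
|F_\theta(x)-g_\theta(x)|\le1/n,\qquad\forall x\in[-n,n]^d.
\]
\end{theorem}

An accurate estimate of $f_\rho$ need not give an equally accurate classifier. As an illustration, take the functions $x^3-t$ near the origin of $\RR$. If the true value is $t\ne0$, a small error $\Delta$ in $t$ costs $\mathcal O(\Delta^2)$ in excess risk. If the true value is $t=0$, it costs order $\Delta^{4/3}$, which is $n^{-2/3}$ when $\Delta=n^{-1/2}$. Here the remedy is to treat $t=0$ as a model of its own. For GMMs the exceptional functions form continuous families, which may have exceptional members in turn, and the degeneracy may occur at infinity. The next definition covers all these cases.

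\begin{definition}[Stability]\label{def:stable}
A set $\U\subset\G_k$ is \emph{stable} if there is a constant $C$ such that the following hold for all $f,g\in\U$, with $\Delta=\|f-g\|_Q$.
\begin{enumerate}
\item[(S1)] $|f(x)-g(x)|\le C\Delta\langle x\rangle^3$ for all $x\in\RR^d$.
\item[(S2)] $\|\nabla f(x)-\nabla g(x)\|\le C\Delta$ for all $x\in Q$.
\item[(S3)] $\displaystyle\int_{\{sf>0,\ sg\le\epsilon\}}|f(x)|\,e^{-\|x\|}dx\le C(\Delta^2+\epsilon)$ for all $\epsilon>0$ and $s\in\{-1,1\}$.
\end{enumerate}
For compact $\cS\subset\G_k$, let $\cS'$ be the set of points of $\cS$ that have no stable neighbourhood relative to $\cS$. Put $\G_k^{(0)}=\G_k$ and $\G_k^{(r+1)}=(\G_k^{(r)})'$.
\end{definition}

The set $\cS'$ is closed, hence compact. Subsets of stable sets are stable, so $\cS\subset\mathcal T$ implies $\cS'\subset\mathcal T'$. Conditions (S1) and (S2) will allow estimation at rate $n^{-1/2}$. Condition (S3) is the quadratic bound on the excess risk, with room for a network error $\epsilon$.

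\begin{theorem}\label{thm:strata}
For all $d,k\ge1$, the set $\G_k^{(N_k+1)}$ is empty.
\end{theorem}

So every GMM regression function lies in one of the strata $\G_k^{(r)}\setminus\G_k^{(r+1)}$. However degenerate it is, it has a stable neighbourhood once the competitors are restricted to $\G_k^{(r)}$. Section \ref{sec:proofstrata} contains the proof.

\section{Methodology}\label{sec:method}
We first describe the network, and then use Theorem \ref{thm:strata} to arrange its parameters into hypothesis spaces.

\subsection{The Network Architecture}\label{sec:net}
For $m\ge1$, the product gate $\Phi$ of \citep[Proposition 1]{ZH}, based on \citep{Yarotsky}, is a ReLU network of depth $m+1$ and width $10$ with
\begin{equation}\label{eq:gate}
\Phi(u,v)\in[-1,1],\qquad|\Phi(u,v)-uv|\le4^{-(m+1)},\qquad\forall u,v\in[-1,1].
\end{equation}
On $[-1,1]$, the function $\Phi(u,u)$ interpolates $u^2$ linearly between the multiples of $2^{-m}$. In particular it takes values in $[0,1]$, and $\Phi(1,1)=1$.

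Take $m=\lceil C_d\log n\rceil$ with $C_d$ large enough. For $\theta\in\Theta_k$, put
\[
T=k(dn+1),\qquad H=dT^2+\log(4kn),\qquad \gamma_j=\log\max\{w_j,e^{-H}\}.
\]
The network $F_\theta$ has four stages.
\begin{enumerate}
\item \emph{Quadratic forms.} Compute $r_{ij}=(A_jx+b_j)_i/T$ and $a_j=\gamma_j-T^2\sum_{i=1}^d\Phi(r_{ij},r_{ij})$.
\item \emph{Normalization.} Compute $t_j=\max_ia_i-a_j$ with a binary tree of maxima.
\item \emph{Exponentials.} Apply $u\mapsto\Phi(u,u)$ to $\sigma(1-2^{-m}t_j)$, $m$ times in succession. Call the result $e_j$.
\item \emph{Division}, by Goldschmidt's iteration. Put $\alpha_0=\frac1k\sum_js_je_j$ and $\beta_0=1-\frac1k\sum_je_j$. Iterate
\[
\alpha_{i+1}=\operatorname{clip}\big(\alpha_i+\Phi(\alpha_i,\beta_i)\big),\qquad\beta_{i+1}=\Phi(\beta_i,\beta_i),
\]
and output $F_\theta(x)=\alpha_m$.
\end{enumerate}
The parameters $A_j,b_j,\gamma_j,s_j$ are trained and the gates are fixed.

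\subsection{Defining the Hypothesis Spaces}
\begin{definition}[Hypothesis spaces $\mathcal H_j$]\label{def:H}
List the nonempty sets $\G_k^{(r)}$ in order of increasing $k$ and, for each $k$, of decreasing $r$. Call the list $\cS_1,\cS_2,\dots$, and let $k(j)$ be the value of $k$ in its $j$-th entry. Put
\[
\mathcal H_j=\{F_\theta:\ \theta\in\Theta_{k(j)},\ g_\theta\in\cS_j\}.
\]
\end{definition}
By Theorem \ref{thm:strata}, each $k$ contributes between $1$ and $N_k+1$ entries. So the list is well defined and $k(j)\le j$. It depends only on $d$.

For $\rho\in\cP(K,B)$, let $j_0$ be the first index with $f_\rho\in\cS_{j_0}$. By \eqref{eq:k0}, $k(j_0)\le k_0$ and $j_0\le k_0(N_{k_0}+1)$. The set $\cS_{j_0}'$ is either empty or equal to $\cS_{j_0-1}$, so it does not contain $f_\rho$. Therefore
\begin{equation}\label{eq:regular}
f_\rho\text{ has a stable, relatively open neighbourhood $\U$ in }\cS_{j_0}.
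\end{equation}

\section{Main Results II: Generalization Analysis}\label{sec:mainII}
We train with the squared hinge loss, whose empirical risk is
\[
\varepsilon_z(f)=\frac1n\sum_{i=1}^n\max\{0,1-y_if(x_i)\}^2 .
\]
For $|f|\le1$ the loss equals $(y-f(x))^2=2(1-yf(x))+f(x)^2-1$. It is thus equivalent to the hinge loss with a quadratic penalty on the output. Our classifier is $f_z=F_{\hat\theta}$, where
\begin{equation}\label{eq:erm}
(\hat\jmath,\hat\theta)\in\arg\min\Big\{\varepsilon_z(F_\theta)+\frac{j(\log n)^2}n:\ k(j)\le\log n,\ \theta\in\Theta_{k(j)},\ g_\theta\in\cS_j\Big\}.
\end{equation}
This minimizes the empirical risk over the spaces $\mathcal H_j$, with a penalty on the index. We also consider the unpenalized classifier $\bar f_z=F_{\bar\theta}$, where $\bar\theta$ minimizes $\varepsilon_z(F_\theta)$ over $\Theta_{\lfloor\log n\rfloor}$. Both problems minimize a continuous function over a compact set, and we fix measurable minimizers.

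\begin{theorem}\label{thm:pointwise}
Let $\rho$ be any GMM on $\RR^d$ and let $a\ge1$. There is a constant $C_{\rho,a}$ such that, for all $n\ge3$ and $n^{-a}\le\delta<1$, with probability at least $1-\delta$,
\[
R(f_z)-R(f_c)\le C_{\rho,a}\frac{\log(2/\delta)}n .
\]
Moreover, there is a constant $C_\rho$ such that $\mathrm E[R(f_z)-R(f_c)]\le C_\rho/n$ for all $n\ge3$.
\end{theorem}

The next theorem has the noise hypothesis of \eqref{eq:ZH} and a uniform constant. By Remark \ref{rem:q}, it covers every possible value of $q$.

\begin{theorem}\label{thm:uniform}
Let $0\le q\le1$. There is a constant $C=C(d,K,B,q,c_0)$ such that, for all $\rho\in\cP(K,B,q,c_0)$, $n\ge3$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
R(f_z)-R(f_c)\le C\log(2/\delta)(\log n)^{4d+3}\,n^{-\frac1{2-q}} .
\]
The same bound holds for $\bar f_z$.
\end{theorem}

Since $\frac1{2-q}-\frac{q+1}{q+2}=\frac{q^2}{4-q^2}$, this improves \eqref{eq:ZH} by a power of $n$ for every $q>0$. Integrating over $\delta$ gives the same rate in expectation. The following lower bounds, proved in Appendix \ref{app:lower}, apply to all measurable learning rules $\hat f_n$.

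\begin{theorem}\label{thm:lower}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for every sequence of rules $\hat f_n$, some fixed $\rho\in\cP(2,3)$ has $\limsup_{n\to\infty}n\,\mathrm E[\E(\hat f_n)]\ge c$.
\item[(b)] Let $0<q<1$, $K\ge4$ and $B\ge2/q$, and let $c_0$ be large enough in terms of $q$ and $d$. There is $c_q>0$ such that, for all large $n$,
\[
\inf_{\hat f_n}\ \sup_{\rho\in\cP(K,B,q,c_0)}\mathrm E[\E(\hat f_n)]\ge\frac{c_q}{\log n}\,n^{-\frac1{2-q}} .
\]
\end{enumerate}
\end{theorem}

Thus one classifier is optimal both for each fixed distribution and, up to logarithms, in the minimax sense. Part (b) shows that the constant in Theorem \ref{thm:pointwise} cannot be made uniform over $\cP(K,B)$. It also rules out the exponent $(q+1)/2$ that \citep{AT} might suggest, since $\frac1{2-q}<\frac{q+1}2$ for $0<q<1$.

\begin{remark}
These are statistical guarantees for global minimizers, as is \eqref{eq:ZH}. We give no algorithm for computing the sets $\cS_j$, and no explicit value of $C_\rho$. The classifier $\bar f_z$ does not use these sets.
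\end{remark}

\section{Proof of Theorem \ref{thm:strata}: Stratification}\label{sec:proofstrata}
The idea is that the operation $\cS\mapsto\cS'$ lowers dimension. We recall the facts that give this a meaning (Subsection \ref{sec:omin}), prove two lemmas (Subsection \ref{sec:two}), and apply them to $\G_k$ (Subsection \ref{sec:apply}).

\subsection{Definable Sets}\label{sec:omin}
A set is \emph{definable} if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A function is definable if its graph is. A family is definable if it is described by one formula with real parameters. Images, closures, suprema and derivatives of definable objects are definable. By Wilkie's theorem \citep{Wilkie}, this structure is o-minimal. We use the following standard consequences \citep[Chapters 3, 4, 6, 7]{vdD}.
\begin{enumerate}
\item[(O1)] In a definable family of subsets of $\RR$, the number of connected components is bounded. In a definable family of functions of one variable, each domain splits into a bounded number of points and intervals on which the function is monotone.
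\item[(O2)] A definable set is a finite disjoint union of definable cells. A cell of dimension $m$ is mapped homeomorphically onto an open subset of $\RR^m$ by a coordinate projection. The dimension of a set is the largest dimension of its cells, and $\dim\emptyset=-\infty$. A definable subset of $\RR^m$ is null exactly when its dimension is less than $m$.
\item[(O3)] Definable maps do not increase dimension. Also, $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.
\item[(O4)] A definable function on an open subset of $\RR^m$ is $C^1$ outside a closed definable null set.
\item[(O5)] A definable family of nonempty sets has a definable choice function.
\end{enumerate}

\subsection{Lipschitz Dependence and Volumes of Tubes}\label{sec:two}
Let $I=(-1,1)^d$. The point of the first lemma is that its constant does not depend on $u$.

\begin{lemma}\label{lem:lip}
Let $V\subset\RR^N$ be nonempty and definable. Let $h:V\times I\to\RR$ be bounded and definable, with $h(v,\cdot)$ $\Lambda$-Lipschitz for every $v$. Then there is a definable $V^*\subset V$ with $\dim V^*<\dim V$ such that every point of $V\setminus V^*$ has a neighbourhood $U$ in $V$ and a constant $C$ with
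\[
|h(v,u)-h(v',u)|\le C\|v-v'\|,\qquad\forall v,v'\in U,\ u\in I .
\]
\end{lemma}

\begin{proof}
Let $m=\dim V$. If $m=0$, then $V$ is finite and the claim is trivial. Otherwise, decompose $V$ into cells. Discard the cells of dimension less than $m$, and the points of $\overline A\setminus A$ for every cell $A$. By (O3) the discarded set has dimension less than $m$. Each remaining point has a neighbourhood in $V$ that lies in one $m$-dimensional cell. Coordinate projections are $1$-Lipschitz, so by (O2) it suffices to treat the case where $V$ is open in $\RR^m$.

\emph{Step 1: continuity.} For each rational $u$, the function $h(\cdot,u)$ is continuous outside a null set, by (O4). If $v$ lies in none of these countably many null sets, the Lipschitz bound in $u$ shows that $h$ is continuous at every point of $\{v\}\times I$. The set of $v$ for which this conclusion fails is definable and null, so it has dimension less than $m$.

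\emph{Step 2: a uniform gradient bound.} Let $\Omega\subset V\times I$ be an open definable set of full measure on which $h$ is $C^1$. Put
\[
\Gamma(v)=\sup\{\|\nabla_vh(v,u)\|:(v,u)\in\Omega\},\qquad V_M=\{v:\Gamma(v)>M\}\quad(M>0),
\]
with $\sup\emptyset=0$. By (O5) we can choose $u_M(v)$ for $v\in V_M$, definably in $(v,M)$, so that $(v,u_M(v))\in\Omega$ and $\|\nabla_vh(v,u_M(v))\|>M$. Let $h_M(v)=h(v,u_M(v))$. The set $V_M$ is open. By (O4) and the chain rule, almost everywhere on it,
\begin{equation}\label{eq:chain}
M<\|\nabla h_M(v)\|+\Lambda\sum_{i=1}^d\|\nabla(u_M)_i(v)\| .
\end{equation}
The functions $h_M$ and $(u_M)_i$ are bounded independently of $M$. By (O1), their restrictions to axis-parallel lines have a bounded number of monotone pieces, independently of $M$ and of the line. Hence the integral of the absolute value of their derivative along any such line is uniformly bounded.

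Fix a cube $W\subset\RR^m$. By Fubini's theorem, the integral of the right side of \eqref{eq:chain} over $V_M\cap W$ is at most a constant $C_W$ independent of $M$. So $|V_M\cap W|\le C_W/M$. The definable set $\{\Gamma=\infty\}$ is therefore null. By (O4), $\Gamma$ is locally bounded outside a closed definable null set.

\emph{Step 3: integration.} Let $V^*$ be the closure in $V$ of the exceptional sets of Steps 1 and 2. Every other point of $V$ lies in an open ball $U$ such that $h$ is continuous on $U\times I$ and $\Gamma\le C$ on $U$. By Fubini's theorem, for almost every $(v,v',u)\in U^2\times I$ the segment $[v,v']\times\{u\}$ lies in $\Omega$ apart from a set of length zero. That set is definable, hence finite. The mean value theorem gives the claimed inequality for these triples, and continuity extends it to all triples.
\end{proof}

\begin{lemma}\label{lem:tube}
For a definable family of sets $A\subset I$, there is a constant $C$ such that $|(A+[-r,r]^d)\setminus A|\le Cr$ for all members $A$ and all $0<r\le1$.
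\end{lemma}
\begin{proof}
The sets $A_i=A+([-r,r]^i\times\{0\}^{d-i})$, $0\le i\le d$, form definable families in $[-2,2]^d$. By (O1), a line parallel to the $i$-th axis meets $A_{i-1}$ in at most $N$ components, with $N$ uniform. Passing to $A_i$ adds length at most $2r$ to each component. Hence $|A_i\setminus A_{i-1}|\le2rN4^{d-1}$, and we sum over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strata}}\label{sec:apply}
\begin{proof}
\emph{Step 1: coordinates on $\G_k$.} Different parameters can give the same function, so we describe functions by finitely many values, as in \citep{Sontag}. By (O1) there is $N_0$ such that the zero set of any $g_\theta-g_{\theta'}$ on any axis-parallel line has fewer than $N_0$ components. By analyticity, this zero set is the whole line or has fewer than $N_0$ points.

Fix a product grid in $Q$ with $N_0$ points per axis, and let $Jg$ be the vector of values of $g$ on the grid. If $Jf=Jg$, then applying the previous observation one coordinate at a time gives $f=g$. So $J$ is injective on $\G_k$, and $\|Jf-Jg\|\le C\|f-g\|_Q$. The set $V_0=J\G_k$ is compact and definable, and $\dim V_0\le N_k$ by (O3). Write $g^v=J^{-1}v$. The function $(v,x)\mapsto g^v(x)$ is definable.

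\emph{Step 2: auxiliary functions.} Define a bijection $x(\cdot):I\to\RR^d$ by $x_i(u)=u_i/(1-|u_i|)$, so that $dx_i/du_i=(1+|x_i|)^2$. On $V_0\times I$, consider
\begin{gather*}
h_0(v,u)=\frac{g^v(x(u))}{\langle x(u)\rangle^3},\qquad h_i(v,u)=\partial_ig^v(u)\quad(1\le i\le d),\\
h^{(s)}(v,u)=\inf_{u'\in I}\Big\{\|u-u'\|+\sqrt{\sigma\big(s\,g^v(x(u'))\big)}\Big\}\quad(s=\pm1).
\end{gather*}
These functions are bounded and definable. They are also Lipschitz in $u$, uniformly in $v$. For $h^{(s)}$ the constant is $1$. For $h_i$ with $i\ge1$, this follows from the compactness of $\Theta_k\times Q$. For $h_0$, differentiating \eqref{eq:g} gives
\[
\|\nabla g_\theta(x)\|\le2\max_j\big\|\nabla\|A_jx+b_j\|^2\big\|\le C\langle x\rangle .
\]
So the $x$-gradient of $g_\theta(x)\langle x\rangle^{-3}$ has norm at most $C\langle x\rangle^{-2}$, which compensates for $dx_i/du_i\le2\langle x\rangle^2$.

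\emph{Step 3: stability outside a set of smaller dimension.} Let $V\subset V_0$ be nonempty, compact and definable. Apply Lemma \ref{lem:lip} on $V$ to each of the $d+3$ functions of Step 2. Let $V^*$ be the closure of the union of the exceptional sets. It is a compact definable subset of $V$ with $\dim V^*<\dim V$. We claim that
\begin{equation}\label{eq:drop}
(J^{-1}V)'\subset J^{-1}V^* .
\end{equation}

Take a point of $J^{-1}(V\setminus V^*)$. It has a neighbourhood $\U$ in $J^{-1}V$ and a constant $C_1$ such that each function $h$ of Step 2 satisfies
\[
|h(Jf,u)-h(Jg,u)|\le C_1\Delta,\qquad\forall f,g\in\U,\ u\in I,
\]
where $\Delta=\|f-g\|_Q$. For $h_0$ this is (S1), and for $h_1,\dots,h_d$ it gives (S2).

To prove (S3), put $r=2\sqrt\epsilon+C_1\Delta$. It suffices to bound the integral in (S3) by $Cr^2$. This is trivial if $r>1$, so let $r\le1$. Define
\[
Z=\{u:sf(x(u))>0,\ sg(x(u))\le\epsilon\},\qquad A=\{u:sf(x(u))\le r^2\}.
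\]
If $u\in Z$, then $h^{(s)}(Jg,u)\le\sqrt\epsilon$, and hence $h^{(s)}(Jf,u)<r$. So some $u'$ has $\|u-u'\|<r$ and $sf(x(u'))<r^2$. This shows $Z\subset A+[-r,r]^d$. The sets $A$ form a definable family, so $|Z\setminus A|\le Cr$ by Lemma \ref{lem:tube}.

For $u\in Z\cap A$ and $x=x(u)$, we have $|f(x)|\le r^2$. For all $u\in Z$, (S1) gives
\[
|f(x)|=sf(x)\le\epsilon+C_1\Delta\langle x\rangle^3\le r\langle x\rangle^3 .
\]
Under the change of variables, $\langle x\rangle^3e^{-\|x\|}dx\le C_d\,du$. So the integral in (S3) is at most
\[
C_d\big(r^2|Z\cap A|+r|Z\setminus A|\big)\le Cr^2 .
\]
Thus $\U$ is stable, which proves \eqref{eq:drop}.

\emph{Step 4: iteration.} Put $V_{i+1}=V_i^*$, with $\emptyset^*=\emptyset$. By \eqref{eq:drop} and the monotonicity of $\cS\mapsto\cS'$, induction gives $\G_k^{(i)}\subset J^{-1}V_i$. Since $\dim V_i\le N_k-i$, the set $V_{N_k+1}$ is empty.
\end{proof}

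\section{Proofs of Theorems \ref{thm:pointwise} and \ref{thm:uniform}: Generalization Analysis}\label{sec:proofrates}
Both proofs start from an $L^2$ bound (Subsection \ref{sec:L2}). For a fixed GMM, we use it to identify the stratum and then sharpen it (Subsection \ref{sec:fixed}). For the uniform rate, we turn it into a weighted pointwise bound (Subsection \ref{sec:unif}).

Throughout, $L=\log n$ and $\hat g=g_{\hat\theta}$. Since $\E\le1$, we may assume that $\delta\ge e^{-n}$. We may also assume that $n$ exceeds any threshold that depends on the same quantities as the constant in the theorem. In particular, we assume $L\ge k_0$.

\subsection{Upper Bound of the Estimation Error}\label{sec:L2}
The following consequence of Bernstein's inequality is proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $\rho\in\cP(K,B)$, let $n$ be large in terms of $d$ and $B$, and let $e^{-n}\le\delta<1$. With probability at least $1-\delta/3$, all $x_i$ lie in $[-n,n]^d$ and, for all $k\le L$ and $\theta\in\Theta_k$,
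\[
\tfrac12\|g_\theta-f_\rho\|_\rho^2\le\varepsilon_z(F_\theta)-\varepsilon_z(f_\rho)+C_d\frac{kL+\log(2/\delta)}n .
\]
\end{lemma}

On this event, Theorem \ref{thm:approx} gives
\begin{equation}\label{eq:close}
|\varepsilon_z(F_\theta)-\varepsilon_z(g_\theta)|\le4/n,\qquad\forall k\le L,\ \theta\in\Theta_k .
\end{equation}
Choose $\theta_0\in\Theta_{k(j_0)}$ with $g_{\theta_0}=f_\rho$, and compare $(\hat\jmath,\hat\theta)$ with $(j_0,\theta_0)$ in \eqref{eq:erm}. Since $k(\hat\jmath)\le\hat\jmath$, we obtain
\begin{equation}\label{eq:oracle}
\frac n2\|\hat g-f_\rho\|_\rho^2+\hat\jmath\,(L^2-C_dL)\le j_0L^2+C_d\log(2/\delta)+4 .
\end{equation}
Likewise, compare $\bar\theta$ with a parameter of $f_\rho$ in $\Theta_{\lfloor L\rfloor}$ and use Lemma \ref{lem:conc} with $k=\lfloor L\rfloor$. For $L\ge C_d$, the two comparisons give
\begin{equation}\label{eq:L2}
\max\big\{\|\hat g-f_\rho\|_\rho^2,\ \|g_{\bar\theta}-f_\rho\|_\rho^2\big\}\le C(d,K,B)\,\frac{L^2\log(2/\delta)}n .
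\end{equation}

\subsection{The Rate for a Fixed GMM}\label{sec:fixed}
\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
Constants and thresholds on $n$ may depend on $\rho$ and $a$. Let $\U$ be the stable neighbourhood in \eqref{eq:regular}. We work on the event of Lemma \ref{lem:conc}.

\emph{Step 1: the correct stratum is selected.} We have $\log(2/\delta)\le(a+1)L$. So \eqref{eq:oracle} gives $\hat\jmath<j_0+1$ for large $n$, and also $\|\hat g-f_\rho\|_\rho^2\le CL^2/n$. The set
\[
\mathcal K=\cS_1\cup\dots\cup\cS_{j_0-1}\cup(\cS_{j_0}\setminus\U)
\]
is closed in $\G_{k(j_0)}$ and does not contain $f_\rho$. Its preimage in $\Theta_{k(j_0)}$ is compact. On this preimage the function $\theta\mapsto\|g_\theta-f_\rho\|_\rho$ is continuous and positive, hence bounded away from zero. So $\hat g\notin\mathcal K$ for large $n$. It follows that $\hat\jmath=j_0$ and $\hat g\in\U$.

The penalties of $(\hat\jmath,\hat\theta)$ and $(j_0,\theta_0)$ are now equal, so $\varepsilon_z(\hat g)\le\varepsilon_z(f_\rho)+8/n$ by \eqref{eq:close}. Write $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$ and $\xi_i=y_i-f_\rho(x_i)$. Expanding the squares gives
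\begin{equation}\label{eq:basic}
\|\hat g-f_\rho\|_n^2\le2W(\hat g)+\frac8n,\qquad W(g):=\frac1n\sum_{i=1}^n\xi_i\,(g-f_\rho)(x_i).
\end{equation}

\emph{Step 2: norms and entropy on $\U$.} Let $C_0$ be the constant in (S2). Divide $Q$ into $N$ congruent cubes of diameter at most $1/(2C_0)$. For $f,g\in\U$, condition (S2) shows that
\begin{equation}\label{eq:cube}
|f-g|\ge\tfrac12\|f-g\|_Q\quad\text{throughout at least one of the cubes.}
\end{equation}
So evaluation at the centres of the cubes embeds $(\U,\|\cdot\|_Q)$ in $(\RR^N,\|\cdot\|_\infty)$, changing distances by a factor of at most $2$. Hence, for $0<\eta\le r$, the ball $\U_r=\{g\in\U:\|g-f_\rho\|_Q\le r\}$ has $\eta$-covering number at most $(Cr/\eta)^N$.

Each cube has positive probability, and $X$ has moments of all orders. Apply the Marcinkiewicz--Zygmund and Markov inequalities, with moments of order $2a+2$, to the indicators of the cubes and to $\langle X\rangle^6$. Outside an event of probability $Cn^{-a-1}\le\delta/3$, each cube contains at least $cn$ sample points and $\frac1n\sum_i\langle x_i\rangle^6\le C$. Then \eqref{eq:cube} and (S1) give
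\begin{equation}\label{eq:equiv}
c\|f-g\|_Q\le\|f-g\|_n\le C\|f-g\|_Q,\qquad\forall f,g\in\U .
\end{equation}

\emph{Step 3: estimation within $\U$.} Condition on points $x_1,\dots,x_n$ that satisfy \eqref{eq:equiv}. The $\xi_i$ are independent, centred and bounded by $2$. By Hoeffding's inequality, $W(f)-W(g)$ has sub-Gaussian norm at most $C\|f-g\|_Q/\sqrt n$. Dudley's tail bound \citep[Theorem 8.1.6]{Vershynin} then says that, with probability at least $1-2e^{-u}$, the oscillation of $W$ on $\U_r$ is at most $Cn^{-1/2}$ times the sum of the entropy integral and $\sqrt u\operatorname{diam}\U_r$. By Step 2 the entropy integral is at most $Cr$, and $W(f_\rho)=0$. So for $u\ge1$, with probability at least $1-2e^{-u}$,
\[
\sup_{g\in\U_r}|W(g)|\le Cr\sqrt{u/n}.
\]

Let $t=\log(8/\delta)$ and $r_i=2^iM\sqrt{t/n}$ for $i\ge0$, with $M$ to be chosen. Use the last bound with $r=r_i$ and $u=it$ for all $i\ge1$. The total probability of failure is at most $\sum_{i\ge1}2(\delta/8)^i\le\delta/3$.

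Suppose that all these bounds hold and that $r_{i-1}<\|\hat g-f_\rho\|_Q\le r_i$ for some $i\ge1$. Then \eqref{eq:basic} and \eqref{eq:equiv} give
\[
c\,4^iM^2t\le C\,2^iM\sqrt i\,t+8 .
\]
For a large enough constant $M$, this is false for every $i\ge1$. So, with probability at least $1-\delta$ in total,
\begin{equation}\label{eq:param}
\hat g\in\U\qquad\text{and}\qquad\|\hat g-f_\rho\|_Q^2\le M^2\log(8/\delta)/n .
\end{equation}

\emph{Step 4: the excess risk.} Suppose that $x\in[-n,n]^d$, $f_\rho(x)\ne0$ and $\sgn f_z(x)\ne s:=f_c(x)$. Then $sf_\rho(x)>0$ and $sf_z(x)\le0$, so $s\hat g(x)\le1/n$ by Theorem \ref{thm:approx}. Also $|D|=|f_\rho|\,p\le C|f_\rho|e^{-\|x\|}$. Hence \eqref{eq:excess}, (S3) with $\epsilon=1/n$, \eqref{eq:tail} and \eqref{eq:param} give
\[
\E(f_z)\le C\Big(\|\hat g-f_\rho\|_Q^2+\frac1n\Big)+\mathrm P(\|X\|_\infty>n)\le C\,\frac{\log(2/\delta)}n .
\]
Finally, take $a=1$ and integrate the quantiles of $\E(f_z)\le1$. This gives $\mathrm E[\E(f_z)]\le\frac1n+\frac Cn\int_0^1\log(2/\delta)\,d\delta\le C_\rho/n$.
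\end{proof}

\subsection{The Uniform Rate}\label{sec:unif}
Here constants depend only on $d,K,B,q,c_0$. Put $\tau=B+\sqrt{2BL}$. Then $\mathrm P(\|X\|_\infty>\tau)\le2d/n$ by \eqref{eq:tail}, and $\tau\le n$ for large $n$.

\begin{lemma}\label{lem:nik}
Let $\rho\in\cP(K,B)$, $k_0\le L$ and $g\in\G_{\lfloor L\rfloor}$. If $\|g-f_\rho\|_\rho\le\epsilon$ and $\epsilon\ge n^{-1/2}$, then
\[
p(x)\,(g(x)-f_\rho(x))^2\le CL^{4d}\epsilon^2,\qquad\forall x\in[-\tau,\tau]^d .
\]
\end{lemma}
\begin{proof}
Fix $x\in[-\tau,\tau]^d$ and put $r=c_d/(L^2\tau)$. Regard the exponents in \eqref{eq:g}, for both $g$ and $f_\rho$, as polynomials on $\mathbb C^d$. When $x$ is replaced by $x+y$, with $y\in\mathbb C^d$ and $\|y\|_\infty\le r$, each exponent changes by at most $C_dL^2\tau r\le1/4$, if $c_d$ is small. So each exponential is multiplied by a number within $1/3$ of $1$.

In modulus, the denominator at $x+y$ is therefore at least $2/3$ times the denominator at $x$, and the numerator at $x+y$ is at most $4/3$ times the denominator at $x$. Hence $h(y)=(g-f_\rho)(x+y)$ is holomorphic and bounded by $4$ on this polydisc. For real $y$, the same argument gives $p(x+y)\ge\frac23p(x)$.

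Let $P$ be the Taylor polynomial of $h$ at $0$ of degree $\ell=\lceil L\rceil$, and let $Q_r=[-r/2,r/2]^d$. For $y\in Q_r$, Cauchy's estimates for $\zeta\mapsto h(\zeta y)$ on $|\zeta|\le2$ give $|h(y)-P(y)|\le4\cdot2^{-\ell}$.

Expand $P$ in products of Legendre polynomials, orthonormal for the uniform probability measure on $Q_r$. Each univariate factor has square at most $2$ at the centre. So the Cauchy--Schwarz inequality gives
\[
h(0)^2=P(0)^2\le\frac{(2\ell+2)^d}{r^d}\int_{Q_r}P^2\le(2\ell+2)^d\Big(\frac{3\epsilon^2}{r^dp(x)}+32\cdot4^{-\ell}\Big).
\]
Now use $r^{-d}\le CL^{5d/2}$, $p\le C$ and $4^{-\ell}\le1/n\le\epsilon^2$.
\end{proof}

\begin{proposition}[Comparison inequality]\label{prop:comp}
In the setting of Lemma \ref{lem:nik}, suppose also that $\epsilon\le1$ and that Assumption \ref{ass} holds with $0\le q\le1$. If $|F-g|\le1/n$ on $[-\tau,\tau]^d$, then
\[
\E(F)\le CL^{4d+1}\epsilon^{\frac2{2-q}} .
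\]
\end{proposition}
\begin{proof}
At a point of $[-\tau,\tau]^d$ where $\sgn F\ne f_c$, we have $|f_\rho|\le|F-f_\rho|\le|g-f_\rho|+1/n$. By Lemma \ref{lem:nik}, at such a point
\[
D^2=p^2f_\rho^2\le CL^{4d}\epsilon^2\,p .
\]
Let $u=\epsilon^{2/(2-q)}$, so that $1/n\le\epsilon^2\le u\le1$. Within the cube, split \eqref{eq:excess} according to whether $|D|\le u$. Where $|D|>u$, use $|D|\le CL^{4d}\epsilon^2p/|D|$. This gives
\[
\E(F)\le\frac{2d}n+(2\tau)^du+CL^{4d}\epsilon^2\,\mathrm E\bigg[\frac{\mathbf 1\{|D(X)|>u\}}{|D(X)|}\bigg].
\]
By Assumption \ref{ass}, the expectation is at most
\[
\int_0^{1/u}\mathrm P(|D(X)|\le1/t)\,dt\le1+c_0\int_1^{1/u}t^{-q}dt\le1+c_0u^{q-1}L .
\]
Since $\epsilon^2u^{q-1}=u$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $\epsilon^2$ be the right side of \eqref{eq:L2}, with the constant enlarged so that $\epsilon^2\ge1/n$. If $\epsilon\le1$, apply Proposition \ref{prop:comp} to $(g,F)=(\hat g,f_z)$ and to $(g_{\bar\theta},\bar f_z)$. If $\epsilon>1$, its conclusion holds trivially. Since $\frac1{2-q}\le1$, we have $\epsilon^{2/(2-q)}\le CL^2\log(2/\delta)\,n^{-1/(2-q)}$, which gives the stated bound.
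\end{proof}

\section{Conclusions}\label{sec:concl}
A single deep ReLU classifier learns every Gaussian mixture at the optimal rate $1/n$. The noise condition therefore has no effect on the rate for a fixed mixture. It governs the worst case over mixtures, where the exponent is $1/(2-q)$.

Three questions remain. The logarithmic factors in Theorems \ref{thm:uniform} and \ref{thm:lower}(b) do not match, and the power of the logarithm in the upper bound grows with $d$. We do not know whether a polynomial-time algorithm can attain Theorem \ref{thm:pointwise}. Finally, our proofs use the fact that the gates are fixed, and it would be of interest to know what happens when all weights are trained.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:approx}: Approximation}\label{app:approx}
\begin{proof}
The size, range and continuity in $\theta$ are clear from the construction. Fix $x\in[-n,n]^d$, so that $|r_{ij}|\le1$. For $a\in\RR^k$ and $s\in[-1,1]^k$, let $S(a,s)=\sum_js_je^{a_j}/\sum_je^{a_j}$. Differentiation gives
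\begin{equation}\label{eq:soft}
|S(a,s)-S(a',s')|\le2\|a-a'\|_\infty+\|s-s'\|_\infty .
\end{equation}
Put $\tilde g_\theta(x)=S\big((\gamma_j-\|A_jx+b_j\|^2)_j,s\big)$. Replacing $w_j$ by $e^{\gamma_j}$ changes the numerator and denominator of \eqref{eq:g} by at most $ke^{-H}$, and the denominator is at least $e^{-dT^2}$. So
\begin{equation}\label{eq:trunc}
|\tilde g_\theta(x)-g_\theta(x)|\le2ke^{dT^2-H}=\frac1{2n}.
\end{equation}

By \eqref{eq:gate} and \eqref{eq:soft}, the vector $a$ of Stage 1 satisfies $|S(a,s)-\tilde g_\theta(x)|\le dT^24^{-m}$. Stage 2 is exact, and $S(-t,s)=S(a,s)$.

For Stage 3, we use $|\sigma(1-t/N)^N-e^{-t}|\le1/N$ for $t\ge0$, with $N=2^m$. Indeed, the difference is at most $t^2e^{-t}/N$ for $t\le N$, and at most $e^{-N}$ otherwise. Each approximate squaring at most doubles the current error and adds $4^{-(m+1)}$. Hence $|e_j-e^{-t_j}|\le2^{1-m}$. All $e_j$ lie in $[0,1]$, and an index with $t_j=0$ has $e_j=1$. Therefore $0\le\beta_0\le1-1/k$, $|\alpha_0|\le1-\beta_0$, and
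\[
\Big|\frac{\alpha_0}{1-\beta_0}-S(a,s)\Big|\le4k2^{-m}.
\]

With exact products, Stage 4 would give $\beta_i=\beta_0^{2^i}$ and $\alpha_i=\alpha_0(1-\beta_0^{2^i})/(1-\beta_0)\in[-1,1]$. The exact $\alpha_m$ is thus within $e^{-2^m/k}$ of $\alpha_0/(1-\beta_0)$. With the gates, each step at most triples the larger of the errors in $\alpha_i$ and $\beta_i$, and adds $4^{-(m+1)}$. Altogether,
\[
|F_\theta(x)-g_\theta(x)|\le\frac1{2n}+dT^24^{-m}+4k2^{-m}+e^{-2^m/k}+(3/4)^m .
\]
Since $k\le n$ and $T\le n(dn+1)$, this is at most $1/n$ for $m=\lceil C_d\log n\rceil$ with $C_d$ large.
\end{proof}

\section{Proof of Lemma \ref{lem:conc}: Concentration}\label{app:conc}
\begin{proof}
By \eqref{eq:tail}, $n\,\mathrm P(\|X\|_\infty>n)\le e^{-n}/6$ for large $n$. So all $x_i$ lie in $[-n,n]^d$ with probability at least $1-\delta/6$.

The function $\tilde g_\theta$ of Appendix \ref{app:approx} is determined by the $N_k$ entries of $(A_j,b_j,\gamma_j,s_j)_j$. Each entry ranges over an interval of length at most $n^{C_d}$. By \eqref{eq:soft}, $\tilde g_\theta(x)$ is $n^{C_d}$-Lipschitz in these entries for $x\in[-n,n]^d$. Discretize them and use \eqref{eq:trunc}. We obtain a set $\mathcal N_k$ of at most $n^{C_dk}$ functions with values in $[-1,1]$, such that every $g_\theta\in\G_k$ is within $1/n$ of one of them on $[-n,n]^d$.

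For $h\in\mathcal N_k$, let $\zeta=(Y-h(X))^2-(Y-f_\rho(X))^2$. Then $|\zeta|\le4$, $\mathrm E\zeta=\|h-f_\rho\|_\rho^2$ and $\mathrm E\zeta^2\le16\,\mathrm E\zeta$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
\[
\tfrac12\|h-f_\rho\|_\rho^2\le\varepsilon_z(h)-\varepsilon_z(f_\rho)+22t/n .
\]
Take $t=\log(6\cdot2^k\,\#\mathcal N_k/\delta)$. By a union bound, these inequalities hold for all $k\le L$ and all $h\in\mathcal N_k$ with probability at least $1-\delta/6$.

Given $\theta$, let $h\in\mathcal N_k$ approximate $g_\theta$. Then $|\varepsilon_z(h)-\varepsilon_z(F_\theta)|\le8/n$. Also, $\|h-f_\rho\|_\rho^2$ and $\|g_\theta-f_\rho\|_\rho^2$ differ by at most $4/n+4\mathrm P(\|X\|_\infty>n)\le8/n$. This proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Lower Bounds}\label{app:lower}
We use Le Cam's two-point method. Let $\rho,\rho'$ have weighted density differences $D,D'$, and put
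\[
\kappa=\int_{\{DD'<0\}}\min\{|D|,|D'|\}\,dx,\qquad\mathcal A=\int\sqrt{d\rho\,d\rho'} .
\]
By \eqref{eq:excess}, the excess risks of any classifier under $\rho$ and $\rho'$ sum to at least $\kappa$. Also $\int\min\{d\rho^n,d\rho'^n\}\ge\mathcal A^{2n}/2$ \citep[Lemma 2.3]{Tsybakov}. Hence every learning rule satisfies
\begin{equation}\label{eq:lecam}
\mathrm E_\rho[\E_\rho(\hat f_n)]+\mathrm E_{\rho'}[\E_{\rho'}(\hat f_n)]\ge\kappa\mathcal A^{2n}/2 .
\end{equation}
We give the constructions for $d=1$. For $d>1$ we append $d-1$ independent standard normal coordinates, which changes neither $\kappa$ nor $\mathcal A$. Let $\varphi_v$ be the centred normal density with variance $v$.

\begin{proof}[Proof of part (a)]
For $t\in[0,2]$, let $\rho_t\in\cP(2,3)$ have $D^\pm(x)=\frac12\varphi_1(x-t\mp1)$. Then
\[
D(x)=e^{-1/2}\varphi_1(x-t)\sinh(x-t).
\]
For $t\in[0,1]$ and $t'=t+n^{-1/2}$, the pair $\rho_t,\rho_{t'}$ has $\kappa\ge c/n$ and $\mathcal A=e^{-1/(8n)}$.

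Let $e_n(t)$ be the expected excess risk under $\rho_t$. By \eqref{eq:lecam}, there is an absolute $c_1>0$ with $ne_n(t)+ne_n(t')\ge c_1$. The functions $\psi_n=\min\{ne_n,c_1\}$ also satisfy $\psi_n(t)+\psi_n(t')\ge c_1$, so $\int_0^2\psi_n\ge c_1/2$. They are uniformly bounded, so the reverse Fatou lemma gives $\int_0^2\limsup_n\psi_n\ge c_1/2$. Hence $\limsup_nne_n(t)\ge c_1/4$ for some $t$.
\end{proof}

\begin{proof}[Proof of part (b)]
Constants depend only on $q$ unless stated otherwise. For $0\le a\le1/2$, define $\rho_a\in\cP(4,2/q)$ by
\[
D_a^+=(1-a)\big(\tfrac12\varphi_1+\tfrac14\varphi_{1/q}\big),\qquad D_a^-=\tfrac{1-a}4\varphi_{1/q}+a\varphi_{2/q}.
\]
The components of variance $1/q$ cancel in $D_a=\frac{1-a}2\varphi_1-a\varphi_{2/q}$. Their role is to make the widest component hard to detect.

We compare $\rho_0$ with $\rho_a$, where $a^2=1/(n\sqrt{\log n})$. For large $n$, the function $D_a$ vanishes at two points $\pm x_0$ with $x_0\ge1$, and
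\begin{equation}\label{eq:ratio}
\frac{a\varphi_{2/q}(x)}{\frac{1-a}2\varphi_1(x)}=e^{\frac{2-q}4(x^2-x_0^2)},\qquad e^{-x_0^2/2}\asymp a^{\frac2{2-q}},\qquad x_0\asymp\sqrt{\log n}.
\end{equation}

\emph{Step 1: the noise condition.} Let $M=\frac{1-a}2\varphi_1+a\varphi_{2/q}\le1$. Since $\varphi_{1/q}\le C\varphi_1^q$, the density of $X$ under $\rho_a$ is at most $CM^q$. By \eqref{eq:ratio},
\[
|D_a(x)|=M(x)\tanh\big(\tfrac{2-q}8|x^2-x_0^2|\big)\ge cM(x)\min\big\{1,\big||x|-x_0\big|\big\}.
\]
By Markov's inequality for $|D_a|^{-q}$, the region $\big||x|-x_0\big|\le1$ contributes at most $Ct^q\int_{-1}^1|y|^{-q}dy\le Ct^q$ to $\mathrm P(|D_a(X)|\le t)$. Here we used $q<1$. The remaining region contributes at most $C\int_{\{M\le Ct\}}M^q$.

For any function $G(x)=\lambda e^{-bx^2}$ with $\lambda,b>0$, we have
\[
\int_{\{G\le t\}}G^q\le t^q\sqrt{\pi/(qb)},
\]
because $\int_{|x|\ge y}e^{-qbx^2}dx\le e^{-qby^2}\sqrt{\pi/(qb)}$ for $y\ge0$. Since $u\mapsto u^q$ is subadditive, we may apply this to the two terms of $M$ separately. We get $\mathrm P(|D_a(X)|\le t)\le Ct^q$, uniformly in $n$. For $\rho_0$ we have $|D_0|=M$, and the same bound follows.

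For $d>1$, the function $D$ is multiplied by the standard normal density $\varphi$ of the appended coordinates. Conditioning on them multiplies the constant by $\int_{\RR^{d-1}}\varphi^{1-q}<\infty$. So both distributions lie in $\cP(K,B,q,c_0)$.

\emph{Step 2: the affinity.} Let $\alpha=\frac{1-a}4\varphi_{1/q}$ and $\beta=a\varphi_{2/q}$. The ratio $\varphi_{2/q}^2/\varphi_{1/q}$ is constant, so $\beta^2/\alpha\le Ca^2$. Use the triangle inequality for the Hellinger distance through the measure $(1-a)\rho_0$, together with $(\sqrt{\alpha+\beta}-\sqrt\alpha)^2\le\min\{\beta,\beta^2/\alpha\}$. This gives
\[
2(1-\mathcal A)\le2a^2+2\int\min\{a\varphi_{2/q},\,Ca^2\}\,dx\le Ca^2\sqrt{\log(1/a)}\le C/n ,
\]
where we split the integral at $|x|=\sqrt{(4/q)\log(1/a)}$. Thus $\mathcal A^{2n}\ge c$ for large $n$.

\emph{Step 3: the separation.} On the interval $[x_0+1/x_0,\ x_0+2/x_0]$ we have $2\le x^2-x_0^2\le8$. By \eqref{eq:ratio}, both $D_0$ and $-D_a$ are at least $ce^{-x_0^2/2}$ there. Hence
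\[
\kappa\ge\frac{c\,a^{2/(2-q)}}{\sqrt{\log n}}\ge\frac c{\log n}\,n^{-\frac1{2-q}},
\]
and \eqref{eq:lecam} completes the proof.
\end{proof}

\end{document}
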